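# The Computational Price of Unbounded Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily and Freund proposed that queries in adaptive data analysis be required only to concentrate, with no bound on their sensitivity. For $\sigma$-subgaussian queries and error $s\sigma$, their typically stable algorithm answers about $s^2$ adaptive queries. About $s^4$ can be answered when the concentration comes from bounded sensitivity. We show that on i.i.d. data this loss is computational, and that efficient mechanisms cannot avoid it.

Suppose each query reads $n$ records and the mechanism holds $mn$ i.i.d. records, where $m\ge2$. If learning parity with low noise is hard, no polynomial-time mechanism answers more than $m^2s^{2+o(1)}$ queries, even when it is given a circuit for each one. Noise addition attains this bound, while the optimum in exponential time is $\Theta(m^2s^4)$.

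Without any assumption, we also determine the trade-off between these extremes. With $T$ evaluations of each query, the optimal number of queries is $m^2s^2\min\{s^2,\log T\}$, up to logarithmic factors in $s$.

## 1 Introduction

Adding noise to statistics of bounded sensitivity allows a dataset to be reused many times without overfitting [DFH+15, BNS+16]. The sensitivity bound has two jobs in these results: it makes the statistic concentrate, and it makes the noisy answer differentially private. Bassily and Freund [BF16] asked what can be done if only concentration is assumed. For $\sigma$-subgaussian queries and error $\alpha=s\sigma$, their algorithm answers $\tilde\Omega(s^2)$ adaptive queries, compared with $\tilde\Omega(s^4)$ under bounded sensitivity [BNS+16].

Their model also permits dependent records, and later work studied dependence as the source of this loss [KSS22, RCS25]. We address the other half of the question: *when the records are independent, can concentration replace bounded sensitivity?*

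Let $n$ be the number of records that a query reads, and give the mechanism $mn$ records. For $m\ge2$ and $15\le s\le\sqrt n/120$, our answer is as follows.

| Mechanisms allowed | Optimal number of adaptive queries |
|---|---|
| Polynomial time, given a circuit for each query | $m^2s^{2+o(1)}$ |
| $T\ge(ms)^2$ evaluations per query | $m^2s^2\min\{s^2,\log T\}$, up to logarithms of $s$ |
| Unrestricted | $\Theta(m^2s^4)$ |

The first row assumes that learning parity with noise (LPN) is hard at low noise rates, and that $s\ge n^{\Omega(1)}$ and $m\le n^{O(1)}$. The other rows are unconditional.

**Limits of Efficient Mechanisms.** Our main result, Theorem 4.1, is the impossibility bound in the first row. It covers every efficient mechanism, whether or not it is private or stable. For constant $m$, it shows that the algorithm of [BF16] is optimal up to a factor $s^{o(1)}$, even on i.i.d. data. Equivalently, $k$ queries can be answered with error $O(\sigma k^{1/4})$, but polynomial time forces error $\sigma k^{1/2-o(1)}$. Theorem 4.2 gives the impossibility bounds in the other two rows.

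**Locked Queries.** The hard queries are built from *locks*. A lock gives each record a linear equation in $d$ unknowns, and any spanning set of correct equations opens it. If a fraction $d^{-\delta}$ of the equations is wrong, then under LPN the lock looks like one that cannot be opened at all.

The analyst can therefore turn a lock that almost always opens into one that never does in two steps: a small visible change, followed by an invisible one. An accurate mechanism must change its answer during the first step. It must thus react strongly to individual records, and a fingerprinting argument identifies them. Combining locks at all scales keeps every intermediate query subgaussian.

**Matching Algorithms.** Section 5 gives a mechanism that trades evaluations for additional queries. It is assembled from known ideas, credited there, and shows that the impossibility bounds are nearly tight.

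**Other Related Work.** Hardt and Ullman [HU14] and Steinke and Ullman [SU15] proved lower bounds for statistical queries; the latter show that $N$ records support only $O(N^2)$ of them. Cryptography serves there only to shorten the records, and efficient mechanisms nearly match the bound. We borrow their use of one-time pads and the interactive version [SU15] of Tardos's fingerprinting scores [Tar03]. In our setting, efficient mechanisms fall polynomially short even when record length is unrestricted.

Rapoport, Cohen and Stemmer [RCS25] prove a linear barrier for concentrated queries. It applies to restricted mechanisms, such as noise addition, and uses correlated records. Feldman and Steinke [FS17] and Blanc [Bla23] answer arbitrary estimators with $m=\tilde O(\sqrt k)$, which corresponds to constant $s$. Jointly Gaussian queries are studied in [RZ16, WLF16].

Lower bounds on the evaluations needed for *differentially private* black-box estimation appear in [LRSS25, SS25, BLMS26]. They use the fact that a few hidden bad records can spoil every evaluated subset, as we do in Theorem 4.2. Their arguments are confined to oracles and rely on group privacy, which an accurate mechanism need not satisfy. Georgiev and Hopkins [GH22] use group privacy to obtain computational limits on private parity learning.

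**Notation.** Records are bit strings, $\mathcal X$ is the record domain, and $P$ is a distribution on $\mathcal X$. For $q:\mathcal X^n\to\mathbb R$, we write $\mu_q$ for its mean under $P^n$. Throughout, $N=mn$ and $s=\alpha/\sigma$. The Hamming weight of a binary vector $w$ is $|w|$.

## 2 Definitions

### 2.1 Queries and mechanisms

**Definition 2.1 (Subgaussian queries).** The class $Q_\sigma(P)$ consists of all $q:\mathcal X^n\to\mathbb R$ such that
$$\mathbb E_{\mathbf X\sim P^n}\,e^{\lambda(q(\mathbf X)-\mu_q)}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

A mechanism receives $N$ independent records from $P$. An analyst knows $P$ but does not see the records. In round $t=1,\dots,k$, the analyst chooses $q_t\in Q_\sigma(P)$ using its coins and the earlier answers, and the mechanism returns $a_t$.

**Definition 2.2 (Accuracy).** A mechanism *supports $k$ queries* if, for every record length, every $P$, every analyst and every $t\le k$,
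$$\Pr\big[|a_t-\mu_{q_t}|>\alpha\big]\le 1/3.$$

This is weaker than requiring all answers to be accurate at once, so our impossibility results also hold under that requirement. They likewise hold for every larger query class, including the subexponential queries of [BF16].

**Definition 2.3 (Access to queries).** In the *circuit model*, the mechanism receives a Boolean circuit that computes $q_t$, up to a public scale factor. A family of mechanisms indexed by $n$ is *efficient* if its running time is polynomial in the total length of the dataset and the circuits received. In the *$T$-evaluation model*, the mechanism has unlimited time but only oracle access to the queries. In each round it may make $T$ evaluations, at adaptively chosen points of $\mathcal X^n$.

### 2.2 Learning parity with noise

**Definition 2.4 (Assumption $\mathrm{LPN}_\delta$).** Let $0<\delta<1$. For a polynomial $r=r(d)$, draw $V\in\mathbb F_2^{r\times d}$ and $z\in\mathbb F_2^d$ uniformly, and draw $e\sim\mathrm{Ber}(d^{-\delta})^r$. The assumption states that, for every such $r$, polynomial-size circuits distinguish $(V,Vz+e)$ from uniform only with advantage negligible in $d$.

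LPN was introduced into cryptography in [BFKL93]. The case $\delta=1/2$ underlies Alekhnovich's cryptosystem [Ale03]. Noise rates as low as $\log^2d/d$, below all those needed here, are used in [BLVW19].

## 3 Locked Queries and Their Basic Properties

Fix $n,m,k$ and $1\le s\le\sqrt n/120$. Choose the unit of measurement so that $\sigma=6$, and hence $\alpha=6s$. Let $H=2^J$ be the power of two in $[24s,48s)$. Then $\alpha\le H/4$. Put $M=320(N+k)$.

There are $J$ *levels*, indexed by $j=0,\dots,J-1$. Level $j$ has dimension $d_j=4^j$ and its own set of $M$ *identities*. It also has a type, *plain* or *parity*, and a maximum noise rate $p_j\in(0,1]$. Types and rates are chosen in Section 4, always with $p_j\le1/8$ on parity levels.

### 3.1 The distribution

Each identity $i$ receives an independent uniform key $\kappa_i$. In the circuit model, the key consists of $k$ pads of $H+1$ bits each. In the $T$-evaluation model, it is a password of $\lceil\log_2(200knT)\rceil$ bits.

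The distribution $P$ gives mass $16d_j/(nM)$ to the record $(i,\kappa_i)$, for each identity $i$ of level $j$. These masses sum to at most $16H^2/(3n)\le1$. The remaining mass goes to a null record $\bot$.

### 3.2 The queries

A query is drawn at random, given a target $\theta\in[0,H]$ and a set of *live* identities.

First, every identity $i$ of level $j$ receives a fresh uniform vector $v_i\in\mathbb F_2^{d_j}$. A *basis* of level $j$ is a set of $d_j$ of its identities whose vectors span $\mathbb F_2^{d_j}$.

A *lock* of level $j$ gives every identity $i$ of that level a label $y_i\in\mathbb F_2$, and specifies which bases *pass*. A lock is either *shut* or has a *noise rate* $p$. In the latter case it draws independent noise bits $e_i\sim\mathrm{Ber}(p)$ for all identities of the level, live or not. Its construction depends on the type of the level.

- **Plain lock.** At noise rate $p$, set $y_i=e_i$. If the lock is shut, set $y_i=1$. A basis $B$ passes if $y_i=0$ for all $i\in B$.

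- **Parity lock.** Draw $W\in\mathbb F_2^{M\times d_j}$ uniformly. At noise rate $p$, draw $z$ uniformly and $e'\sim\mathrm{Ber}(p_j)^M$, and set
$$y_i=\langle v_i,z\rangle+e_i,\qquad w=Wz+e'.$$
If the lock is shut, draw $w$ and all $y_i$ uniformly. We call $(W,w)$ the *check*. A basis $B$ passes if the unique solution $z'$ of $\langle v_i,z'\rangle=y_i$, $i\in B$, satisfies $|Wz'+w|\le M/4$.

Level $j$ has locks $h=1,\dots,H/2^j$, drawn independently given the vectors $v_i$. Let $\varphi_j=\arcsin\sqrt{p_j}$. Lock $h$ is

- *shut* if $\theta\le(h-1)2^j$;
- *open*, meaning that its noise rate is $0$, if $\theta\ge h2^j$;
- *active* otherwise, with noise rate
$$p(\theta)=\sin^2\!\big(\varphi_j\,(h-\theta/2^j)\big).\tag{1}$$

As $\theta$ crosses the interval of a lock, its noise rate falls from $p_j$ to $0$. If $\theta$ is not an integer, every level has exactly one active lock.

**Definition 3.1 (Locked query).** Given $n$ records from the support of $P$, call level $j$ *ready* if the live identities in these records contain a basis of level $j$. If no level is ready, the query outputs $0$. Otherwise it takes the smallest ready level $j$ and the lexicographically first such basis $B$. It outputs $2^j$ times the number of level-$j$ locks that $B$ passes.

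The values lie in $[0,H]\subseteq[0,8\alpha]$. In the evaluation model, the oracle treats records outside the support of $P$ as $\bot$.

In the circuit model, the circuit for round $t$ stores the vectors, the checks, and one ciphertext per identity. The plaintext of a live identity is a $1$ followed by its labels, padded with zeros. The plaintext of any other identity is all zeros. It is encrypted by XOR with the $t$-th pad of the identity's key. The circuit decrypts using the keys in its input, taking the first if an identity repeats, and then applies Definition 3.1. It has size $\mathrm{poly}(N,k)$, and only its stored tables depend on $\theta$ or on the live set.

### 3.3 Concentration

Call a draw of the query *sound* if both of the following hold.

1. For every level $j$ and every nonzero $\omega\in\mathbb F_2^{d_j}$, at least $M/8$ live identities of level $j$ have $\langle v_i,\omega\rangle=1$.
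2. Every basis passes all open locks of its level and no shut lock.

**Lemma 3.2.** If every level has at least $M/2$ live identities, the draw is sound except with probability $3n2^ne^{-M/32}$.

*Proof.* By Hoeffding's inequality, condition 1 fails for a given $(j,\omega)$ with probability at most $e^{-M/16}$.

Condition 2 always holds for plain locks. For an open parity lock, every basis recovers $z$. Failure then requires $|e'|>M/4$, which has probability at most $e^{-M/32}$ because $p_j\le1/8$. For a shut parity lock, some $z'$ satisfies $|Wz'+w|\le M/4$ with probability at most $2^{d_j}e^{-M/8}$.

There are $J\le n$ levels and at most $2H\le2n$ locks, and $d_j\le n$. A union bound completes the proof. ∎

**Lemma 3.3.** A sound draw $q$ belongs to $Q_6(P)$. Moreover, $\mu_q=0$ if $\theta=0$, and $\mu_q\ge3H/4$ if $\theta=H$.

*Proof.* Let $\mathbf X\sim P^n$. If level $j$ is not ready, some nonzero $\omega$ is orthogonal to the vectors of all live level-$j$ identities in $\mathbf X$. By condition 1, each record rules out a given $\omega$ with probability at least $2d_j/n$. Therefore
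$$\Pr[\text{level }j\text{ is not ready}]\le2^{d_j}e^{-2d_j}\le e^{-4^j}.\tag{2}$$

If the query uses level $j$, condition 2 shows that it outputs $2^j\lfloor\theta/2^j\rfloor$ or $2^j\lceil\theta/2^j\rceil$. The claims about $\mu_q$ follow, using (2) with $j=1$ for the second one.

It also follows that $Z=q(\mathbf X)-\theta$ satisfies $\Pr[|Z|>2^j]\le e^{-4^j}$ for $j<J$. Since $|Z|\le2^J$,
$$\mathbb E\,e^{Z^2/8}\le e^{1/8}+\sum_{j\ge0}e^{4^{j+1}/8-4^j}<2.$$
Expanding the exponential gives $\mathbb EZ^{2r}\le8^rr!$. Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, symmetry, and $(2r)!\ge2^r(r!)^2$,
$$\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le\mathbb E\,e^{\lambda(Z-Z')}\le\sum_{r\ge0}\frac{\lambda^{2r}4^r8^rr!}{(2r)!}\le e^{16\lambda^2}\le e^{6^2\lambda^2/2}.\qquad∎$$

## 4 Limits on Answering Adaptive Concentrated Queries

**Theorem 4.1 (Efficient mechanisms).** Fix $\delta\in(0,1)$ and assume $\mathrm{LPN}_\delta$. Let $1\le m\le n^{O(1)}$ and $n^{\Omega(1)}\le s\le\sqrt n/120$. If an efficient mechanism supports $k$ queries in the circuit model, then for all large $n$,
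$$k\le C_\delta\,m^2s^{4-2\delta},$$
where $C_\delta$ depends only on $\delta$. In particular, if $\mathrm{LPN}_\delta$ holds for every $\delta<1$, then $k\le m^2s^{2+o(1)}$.

**Theorem 4.2 (Unconditional bounds).** Let $m,T\ge1$ and $1\le s\le\sqrt n/120$. Put $L=\min\{s^2,\ln(2sT)\}$. If a mechanism supports $k$ queries in the $T$-evaluation model, then
$$k=O\big(m^2s^2L\,\ln^2(2s^2/L)\big).$$
In the circuit model, $k=O(m^2s^4)$ regardless of running time.

Both theorems come from one attack. As the target $\theta$ moves from $0$ to $H$, the probability of a large answer must rise by a constant. It can jump where a shut lock becomes active, but a limited mechanism cannot notice that change. Most of the rise is therefore continuous. Its rate equals a correlation between the answer and the noise bits of the sampled live identities.

The analyst records this correlation in a score for each identity and retires identities whose scores are large. Retirement caps the total score that the sample can collect, and so it caps the number of accurate rounds.

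### 4.1 The attack

Suppose $\theta_t$ is not an integer. For an identity $i$ of level $j$, let $e_{t,i}$ be its noise bit in the active lock of round $t$, and let $p(\cdot)$ be that lock's rate (1). Define
$$\xi_{t,i}=\frac{p'(\theta_t)\,\big(e_{t,i}-p(\theta_t)\big)}{p(\theta_t)\,(1-p(\theta_t))}.$$
This is the derivative in $\theta$ of the log-probability of the observed bit. Given $\theta_t$, it has mean zero and variance $\beta_j^2$, where by (1)
$$\beta_j=2\varphi_j/2^j\le\pi\sqrt{p_j/d_j}.\tag{3}$$
If $\theta_t$ is an integer, set $\xi_{t,i}=0$.

> **Algorithm 1: The analyst**
>
> Initially every identity is live and has score $0$. For $t=1,\dots,k$:
>
> 1. Let $\theta_t$ be $0$ with probability $2/5$, $H$ with probability $2/5$, and uniform on $(0,H)$ otherwise.
> 2. Draw a locked query $q_t$ with target $\theta_t$ and the current live set. Submit it and receive $a_t$.
> 3. Let $b_t=\mathbf 1[a_t>3H/8]$. Add $b_t\xi_{t,i}$ to the score of every live identity $i$.
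> 4. For every $j$, retire each level-$j$ identity whose score exceeds $2\beta_j\sqrt k$. It is no longer live.

If some $q_t$ lies outside $Q_6(P)$, the actual analyst submits the zero query in that round and in all later ones. It is thus a valid analyst for every choice of keys.

We analyze an *idealized game* that omits this safeguard. In the evaluation model, the idealized oracle also treats every record outside the mechanism's dataset as $\bot$. Let $S$ be the set of identities in the dataset, and let $S_t\subseteq S$ contain those that are live at the start of round $t$. The idealized game has the following property.

> $(\ast)$ The mechanism's view can be generated without the statuses of identities outside $S$ and, in each round $t$, without the labels of identities outside $S_t$.

In the evaluation model this holds by definition. In the circuit model, the ciphertexts of identities outside $S$ are independent uniform strings, and those of retired identities contain no labels.

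For $\theta\in[0,H]$, let $F_t(\theta)$ be the probability that $b_t=1$ when the first $t-1$ idealized rounds are played normally and round $t$ uses target $\theta$.

**Lemma 4.3.** If the mechanism supports $k$ queries, then $F_t(H)-F_t(0)\ge1/8$ for every $t\le k$.

*Proof.* In the idealized game, condition on $S$ and on $(\theta_t,b_t)_{t\le k}$. By $(\ast)$, the bits $e_{t,i}$ with $i\notin S$ remain independent, with their prescribed distributions. Until retirement, the score of such an identity follows a sum of independent centered variables of total variance at most $k\beta_j^2$. By Kolmogorov's maximal inequality, it is retired with probability at most $1/4$. These events are independent across identities.

By Hoeffding's inequality, a given level loses at most $3M/8$ identities outside $S$, except with probability $e^{-M/32}$. Since $|S|\le M/8$, it then keeps at least $M/2$ live identities throughout. By Lemma 3.2, all $k$ draws are sound except with probability
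$$Je^{-M/32}+3kn2^ne^{-M/32}\le1/200.$$

In the evaluation model, the passwords outside $S$ are independent of the idealized view. The mechanism submits at most $knT$ records to the oracle, so it guesses one of these passwords with probability at most $1/200$.

Outside these two failure events, Lemma 3.3 shows that the actual and idealized games coincide. It also shows that the answer has error at least $3H/8>\alpha$ whenever $(\theta_t,b_t)$ equals $(0,1)$ or $(H,0)$. Averaging the accuracy guarantee over the keys gives
$$\tfrac25F_t(0)+\tfrac25\big(1-F_t(H)\big)\le\tfrac13+\tfrac1{100},$$
which implies the claim. ∎

The function $F_t$ is continuous between consecutive integers. It is left-continuous at every positive integer, since a lock whose rate tends to $0$ tends in distribution to an open lock.

The right limit $F_t(r^+)$ at an integer $r$ is the probability of $b_t=1$ in a modified round. This round has target $r$, except that each lock with $(h-1)2^j=r$ has noise rate $p_j$ instead of being shut. We call these the *switched* locks. There is at most one on each level.

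**Lemma 4.4.** Suppose the mechanism supports $k$ queries and
$$F_t(r^+)-F_t(r)\le\frac1{16H}\qquad\text{for all }t\le k\text{ and }r\in\{0,\dots,H-1\}.\tag{4}$$
Then
$$\sqrt k\le10^6\,ms\sum_{j<J}\sqrt{d_jp_j}.$$

*Proof.* Let $\Gamma$ be the sum of the final scores of the identities in $S$, in the idealized game. We bound $\mathbb E\Gamma$ from both sides.

Fix an integer $r$ and the history before round $t$. As $\theta$ ranges over $(r,r+1)$, the same locks are open, active and shut. By $(\ast)$, the target then affects the mechanism's view only through the bits $e=(e_{t,i})_{i\in S_t}$. The conditional probability of $b_t=1$ therefore has the form
$$\sum_e A(e)\prod_{i\in S_t}\Pr\nolimits_\theta[e_{t,i}],$$
where $A(e)\in[0,1]$ does not depend on $\theta$. Its derivative is bounded uniformly over histories. Differentiating and averaging over the history gives
$$F_t'(\theta)=\mathbb E\Big[b_t\sum_{i\in S_t}\xi_{t,i}\ \Big|\ \theta_t=\theta\Big].$$
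By Lemma 4.3 and (4),
$$\int_0^HF_t'(\theta)\,d\theta=F_t(H)-F_t(0)-\sum_{r=0}^{H-1}\big(F_t(r^+)-F_t(r)\big)\ge\frac1{16}.$$
The continuous part of $\theta_t$ has density $1/(5H)$. Summing over the rounds,
$$\mathbb E\Gamma\ge\frac{k}{80H}.\tag{5}$$

For the other side, a score is updated only while it is at most its threshold. The final score of a level-$j$ identity is thus at most $2\beta_j\sqrt k+\max_t|\xi_{t,i}|$. The variables $\xi_{t,i}$ are defined whether or not $i$ is live, and they are independent of $S$. Also,
$$\mathbb E\max_t|\xi_{t,i}|\le\Big(\sum_t\mathbb E\,\xi_{t,i}^2\Big)^{1/2}\le\beta_j\sqrt k.$$
The expected number of level-$j$ identities in $S$ is at most $16md_j$. By (3),
$$\mathbb E\Gamma\le\sum_{j<J}16md_j\cdot3\beta_j\sqrt k\le48\pi m\sqrt k\sum_{j<J}\sqrt{d_jp_j}.\tag{6}$$
Combining (5) and (6) with $H<48s$ proves the lemma. ∎

### 4.2 Proof of Theorem 4.1

Make level $j$ plain, with $p_j=1$, if $2^j\le H^{1-\delta}$. Make every other level a parity level, with $p_j=d_j^{-\delta}$. Parity levels have $d_j>H^{2(1-\delta)}\ge n^{\Omega(1)}$, so $p_j\le1/8$ for large $n$. With these choices,
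$$\sum_{j<J}\sqrt{d_jp_j}\le2H^{1-\delta}+\sum_{j<J}2^{j(1-\delta)}=O_\delta(s^{1-\delta}).$$
Choose $C_\delta$ so that the conclusion of Lemma 4.4 implies $k\le C_\delta m^2s^{4-2\delta}$.

Suppose that the mechanism supports more queries than this for infinitely many $n$. It then supports $k=\lfloor C_\delta m^2s^{4-2\delta}\rfloor+1$ queries, and we run the attack with this $k$. All records and circuits have length polynomial in $n$. By Lemma 4.4, condition (4) fails for some $t$ and $r$.

Change the switched locks from shut to rate $p_j$, one at a time. One of these at most $J$ changes raises the probability of $b_t=1$ by more than $1/(16HJ)$. A plain lock of rate $1$ is identical to a shut one, so this change concerns a parity lock, say on level $j$.

By averaging, we can fix the keys, the dataset, the mechanism's coins and the first $t-1$ rounds while preserving this difference. We hard-wire the keys, dataset, coins, earlier circuits and current live set into a distinguisher. They have polynomial total length.

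The distinguisher receives a challenge of dimension $d_j$ with $2M$ rows, and proceeds as follows.

1. It uses the first $M$ rows as the vectors $v_i$ of level $j$, and their challenge bits as the labels of the chosen lock.
2. It uses the other $M$ rows and their challenge bits as the check $(W,w)$ of that lock.
3. It draws everything else in round $t$ itself, as the hybrid prescribes. The other locks of level $j$ use the same vectors and their own secrets.
4. It builds the circuit, runs the mechanism, and outputs $b_t$.

It never needs the secret or the noise of the challenge, because it stops before the scores are updated. The coin biases in step 3 are fixed numbers. Hard-wiring them to $n$ bits changes the output distribution by $2^{-\Omega(n)}$.

An LPN challenge produces a lock of rate $p_j$, and a uniform challenge produces a shut lock. The distinguisher therefore has advantage at least $1/(16HJ)-2^{-\Omega(n)}$ and size $\mathrm{poly}(n)$. Since $d_j\ge n^{\Omega(1)}$, its size, its number of rows and its inverse advantage are all polynomial in $d_j$. This happens in infinitely many dimensions, contradicting $\mathrm{LPN}_\delta$. ∎

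### 4.3 Proof of Theorem 4.2

In the evaluation model, make all levels plain and set
$$\Lambda=\ln(16HT),\qquad p_j=\min\{1,\Lambda/d_j\}.$$

To verify (4), couple the experiments defining $F_t(r)$ and $F_t(r^+)$ so that they differ only in the labels of the switched locks. The evaluation points of the first experiment are independent of the noise bits that those locks have in the second.

An evaluation of $q_t$ uses at most one basis, which is selected without reading any label. If this basis belongs to level $j$, the two experiments can return different values only when all $d_j$ of its noise bits in the switched lock are zero. This has probability $(1-p_j)^{d_j}\le e^{-\Lambda}$. The two executions therefore agree except with probability $Te^{-\Lambda}=1/(16H)$, and (4) holds.

Lemma 4.4 now gives
$$\sqrt k\le10^6ms\sum_{j<J}\min\{2^j,\sqrt\Lambda\}.$$
The sum is always at most $H=O(s)$, which settles the case $L=s^2$. Otherwise $\Lambda=\Theta(L)$. The levels with $2^j\le\sqrt\Lambda$ contribute at most $2\sqrt\Lambda$ in total. There are $O(\ln(2s^2/L))$ other levels, each contributing $\sqrt\Lambda$. This proves the first bound.

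In the circuit model, make all levels plain with $p_j=1$. Then $F_t(r^+)=F_t(r)$ for every mechanism, and $\sum_j\sqrt{d_jp_j}\le H$. Lemma 4.4 gives $k=O(m^2s^4)$. ∎

## 5 Matching Algorithms for Answering Concentrated Queries

Our mechanism replaces each query by a smoother statistic and then adds Gaussian noise. The min–max sequence below comes from the shifted inverse mechanism [FDY22, LRSS25]. Applying it to chunks of records follows [SS25], and averaging an interleaved sequence follows [BLMS26]. The analysis uses the leave-one-out information method of [FS18] and the relation between information and bias from [RZ16].

Let $m\ge2$, and let $L$ be an integer with $1\le L\le n$. Form $G=\lfloor m/2\rfloor$ disjoint *groups* of $2n$ records. Cut each group into $4L$ *chunks*, each of size at most $\lceil n/(2L)\rceil\le n/L$. Removing $L$ chunks from a group leaves at least $n$ records.

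> **Algorithm 2: Answering a query $q$, with parameters $L$ and $\rho$**
>
> 1. For each group $Y$ and each set $R$ of $L$ of its chunks, let $q_R(Y)$ be the value of $q$ on the first $n$ records of $Y$ outside $R$.
> 2. For $r=0,\dots,L$, let $u_r(Y)=\min_{|E|\le r}\ \max_{R\supseteq E}\ q_R(Y)$, where $E$ ranges over sets of chunks.
> 3. Let $f(Y)=\frac1L\sum_{r=0}^{L-1}u_r(Y)$.
> 4. Return the average of $f(Y)$ over the groups, plus fresh $\mathcal N(0,\rho^2)$ noise.

Each answer takes at most $m16^L$ evaluations and $m2^{O(L)}$ further arithmetic operations.

**Theorem 5.1 (Accuracy of Algorithm 2).** With $\rho=\alpha/3$, Algorithm 2 supports $k$ queries whenever
$$k\le\frac{G^2s^2L}{288}\,\ln\frac{s^2}{72L}.$$
With $\rho=\alpha/(6\sqrt{2\ln(2k)})$, all $k$ answers are simultaneously within $\alpha$ of their means with probability at least $2/3$ whenever
$$k\ln(2k)\le\frac{G^2s^2L}{2304}\,\ln\frac{s^2}{576L}.$$

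*Proof.* Fix a group $Y$. For a fixed $q\in Q_\sigma(P)$, let $D_q(Y)=\max_R|q_R(Y)-\mu_q|$. Clearly $|f(Y)-\mu_q|\le D_q(Y)$.

A centered $\sigma$-subgaussian variable $Z$ satisfies $\mathbb Ee^{Z^2/(4\sigma^2)}\le\sqrt2$, as one sees by averaging Definition 2.1 over $\lambda\sim\mathcal N(0,1/(2\sigma^2))$. Summing over $R$ gives
$$\mathbb E\,e^{D_q(Y)^2/(4\sigma^2)}\le\sqrt2\cdot16^L\le e^{4L}.\tag{7}$$

For a chunk $c$ and $r<L$, define
$$u_r^c=\min_{|E|\le r}\ \max_{R\supseteq E\cup\{c\}}q_R(Y),\qquad f^c=\frac1L\sum_{r<L}u_r^c.$$
These quantities do not depend on the records in chunk $c$, and $u_{r+1}\le u_r^c\le u_r$. Telescoping gives $0\le f-f^c\le(u_0-u_L)/L\le2D_q(Y)/L$. Hence
$$\sum_c(f-f^c)^2\le16D_q(Y)^2/L.\tag{8}$$

Let $\Pi_t$ consist of the analyst's coins and the first $t$ answers. Let $Y_c$ be the contents of chunk $c$, and let $X_{-c}$ be the rest of the whole dataset. Writing $I$ for mutual information, define
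$$K_t=\sum_cI(Y_c;\Pi_t\mid X_{-c}).$$
The chain rule and the independence of the chunks give $I(Y;\Pi_t)\le K_t$.

The Donsker–Varadhan inequality states that $\mathbb E\,\psi(Y,\Pi_t)\le I(Y;\Pi_t)+\ln\mathbb E\,e^{\psi(Y',\Pi_t)}$, where $Y'$ is a copy of $Y$ independent of $\Pi_t$. By (7), every query $q\in Q_\sigma(P)$ that is determined by $\Pi_t$ therefore satisfies
$$\mathbb E\,D_q(Y)^2\le4\sigma^2(K_t+4L).\tag{9}$$

Given the dataset and $\Pi_{t-1}$, the answer $a_t$ is Gaussian. Replacing $f(Y)$ by $f^c$ in its mean gives a Gaussian that depends only on $(X_{-c},\Pi_{t-1})$. The expected KL divergence of the first from the second bounds the conditional information:
$$I(Y_c;a_t\mid X_{-c},\Pi_{t-1})\le\frac{\mathbb E(f-f^c)^2}{2G^2\rho^2}.$$
Sum over $c$, and apply (8) and (9) to $q_t$, which is determined by $\Pi_{t-1}$. This yields
$$K_t-K_{t-1}\le\frac{32\sigma^2}{LG^2\rho^2}\,(K_{t-1}+4L).$$
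Since $K_0=0$, iterating and using (9) shows that every $q\in Q_\sigma(P)$ determined by $\Pi_k$ satisfies
$$\mathbb E\,D_q(Y)^2\le16\sigma^2L\exp\!\Big(\frac{32k\sigma^2}{LG^2\rho^2}\Big).\tag{10}$$

For the first choice of parameters, the right side of (10) is at most $2\alpha^2/9$. Averaging over the groups and adding the noise variance gives $\mathbb E(a_t-\mu_{q_t})^2\le\alpha^2/3$. Markov's inequality proves the first claim.

For the second choice, the right side is at most $\alpha^2/36$. Apply (10) to the query whose answer has the largest error; for fixed $P$, this query is determined by $\Pi_k$. The largest of the $k$ noise terms has expected magnitude at most $\rho\sqrt{2\ln(2k)}=\alpha/6$. The expected largest error is thus at most $\alpha/3$, and Markov's inequality applies again. ∎

**Remark 5.2 (Plain noise addition).** Split the data into $m\ge1$ blocks of $n$ records, and return the average of $q$ over the blocks plus Gaussian noise. Treat each block as a group with a single chunk, and take $f=q$, $f^c=\mu_q$ and $D_q=|q-\mu_q|$. Then (7) and (8) hold with $L=1$, so the proof applies with $G=m$. For $s\ge15$, this efficient mechanism supports $\lfloor cm^2s^2\ln s\rfloor$ queries, where $c>0$ is an absolute constant. It needs no independence within a block. Related guarantees for Gaussian noise appear in [SL23].

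## 6 Applications in Adaptive Data Analysis

Theorem 4.1 and Remark 5.2 give the first row of the table in Section 1. They also show that, for efficient mechanisms, $mn$ independent records are worth at most a factor $s^{o(1)}$ more queries than $m$ independent blocks whose records are arbitrarily dependent. The next statement gives the other two rows.

**Corollary 6.1 (The trade-off).** Let $m\ge2$, $15\le s\le\sqrt n/120$ and $T\ge(ms)^2$. Put $L=\min\{s^2,\ln T\}$ and $\ell=\ln(2s^2/L)$. The largest number $k^*$ of queries that can be supported in the $T$-evaluation model satisfies
$$\lfloor c\,m^2s^2L\,\ell\rfloor\le k^*\le C\,m^2s^2L\,\ell^2$$
for absolute constants $c,C>0$. With unrestricted computation, it lies between $\lfloor cm^2s^4\rfloor$ and $Cm^2s^4$.

*Proof.* The upper bounds follow from Theorem 4.2, since $\ln(2sT)=\Theta(\ln T)$. For the lower bounds, run Algorithm 2 with parameter
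$$L'=\big\lfloor\min\{s^2/200,\ \log_{16}(T/m)\}\big\rfloor.$$
Then $1\le L'\le L$ and $L'=\Omega(L)$. Moreover, $\ln(s^2/(72L'))\ge\max\{1,\ln(s^2/(72L))\}=\Omega(\ell)$. Now apply Theorem 5.1. For unrestricted computation, take $T$ large enough that $L=s^2$. ∎

The gap is easiest to read for statistics that concentrate as an average of $n$ bits does.

**Corollary 6.2 (Linear versus quadratic).** Consider $[0,1]$-valued statistics of $n$ records that are subgaussian with $\sigma=1/(2\sqrt n)$. Suppose they must be answered within $1/240$ from $2n$ i.i.d. records.

1. With unrestricted computation, the optimal number of adaptive queries is $\Theta(n^2)$.
2. If $\mathrm{LPN}_{1/2}$ holds, efficient mechanisms support only $O(n^{3/2})$ queries. If $\mathrm{LPN}_\delta$ holds for all $\delta<1$, they support only $n^{1+o(1)}$.
3. For fixed $\varepsilon\in(0,1)$, supporting $n^{1+\varepsilon}$ queries with oracle access requires $\exp(\Omega(n^\varepsilon/\log^2n))$ evaluations per query, and $\exp(O(n^\varepsilon))$ evaluations suffice.

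*Proof.* Take $m=2$ and $s=\sqrt n/120$ in Theorems 4.1, 4.2 and 5.1. Locked queries take values in $[0,8\alpha]\subseteq[0,1]$. ∎

Statistics of sensitivity $1/n$ satisfy this same concentration bound, and $\tilde\Omega(n^2)$ of them can be answered in polynomial time [BNS+16]. Thus, given twice the data, dropping the sensitivity bound leaves the quadratic rate achievable in principle. Under low-noise LPN, it reduces the rate achievable in polynomial time to nearly linear.
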